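# Hidden Faces: Reachability of Optimal Solutions in Feasibility-Seeking Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural surrogates for constrained optimization can repair their predictions by gradient descent on the squared constraint violation. This feasibility-seeking step is known to reach the feasible set under standard assumptions. We ask where on that set it can land. Orthogonal projection sends an open set of predictions to every face of a polyhedron. We prove that, generically, feasibility seeking does so exactly when the lowest eigenvector of the Gram matrix of the active constraints has a constant sign on the inequalities. Every other face is reached only from a null set. In a Gaussian linear program with $n$ variables, the optimal vertex is reachable with probability $(4+o(1))/n$, and the smallest reachable face containing it has dimension $\Theta(n^{2/3})$. The effect persists at finite accuracy: up to an $e^{-\Omega(n^{2/3})}$ term, feasibility seeking at most doubles the prediction error that can be tolerated.

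## 1 Introduction

Neural networks (NNs) can predict solutions of parametric optimization problems quickly, but their predictions usually violate the constraints. FSNet, introduced by Nguyen and Donti [1], corrects a prediction by using it as the starting point for minimizing the constraint violation. This correction is cheaper than an orthogonal projection, and it converges linearly under a Polyak–Łojasiewicz condition.

A projection provides more than feasibility, however. It maps a whole normal cone onto the optimal vertex of a linear program (LP), so an inaccurate NN can still return the exact solution. We ask whether feasibility seeking shares this property. *Which faces of the feasible set does it reach from a set of predictions of positive volume, and is the optimal face among them?*

We obtain the following answers.

- **A spectral criterion.** For smooth, possibly nonconvex constraints satisfying a generic regularity condition, reachability is decided by the signs of one eigenvector. The only polytopes with every face reachable are orthogonal products of non-obtuse simplices.
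- **Sharp laws for random LPs.** The optimal vertex is reachable with probability $(4+o(1))/n$. Typically, almost every prediction that lands near it leaves at least order $n^{2/3}$ of its active constraints slack, and this order is attained.
- **A separation from projection.** To land within distance $\Delta$ of the optimum, feasibility seeking tolerates a prediction error of at most about $2\Delta$, wherever the NN aims in a ball around the optimum. Projection tolerates an error independent of $\Delta$.

## 2 Related Work

**Feasibility enforcement in NNs.** DC3 [2] and FSNet [1] use gradient-based corrections. The guarantees in [1] cover feasibility, training, and optimality at an exact minimizer of the loss. They do not describe which other predictions lead to the optimum. Schneider and Kuhn [3] observe that projection collapses predictions onto lower-dimensional sets, and design a layer that avoids this. Active-set identification for proximal gradient methods [4] relies on nonzero multipliers, which are absent when the only objective is a violation that vanishes in the limit.

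**Relaxation below jamming.** The closest work is in physics. Hwang and Ikeda [5], building on Lerner, Düring and Wyart [6], study the same dynamics for the perceptron by simulation and scaling arguments. They linearize at the endpoint and find that the trajectory aligns with the lowest nonzero mode of the final active constraints. This is the mechanism behind our criterion. We prove the criterion in both directions, including for curved constraints, without assuming that the violated set stabilizes. To our knowledge, the classification of polytopes and the results on the optimal vertex have no earlier counterpart.

**Mathematical tools.** The link between positive dominant eigenvectors and trajectories that stay in an orthant is classical for linear systems [7]. Our nonlinear eigenvalue equation is a form of Seeger's Pareto eigenvalue problem [8]. We borrow the monotonicity argument of the generalized power method [9], and a stable-manifold argument as in saddle avoidance [10]. The random model is the sign-invariant model from the analysis of the simplex method [11], which we study by Gaussian comparison [12, 13].

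## 3 Feasibility Seeking and Reachable Faces

We fix the problem parameters and consider
$$\min_{y\in\mathbb R^n} f(y)\quad\text{s.t.}\quad g(y)\le0,\quad h(y)=0 .$$

### 3.1 Feasibility-seeking step

Let $r=(h,g)$. For a vector $z$ indexed by constraints, let $[z]$ replace each inequality entry by its positive part. We call $z$ *positive* if all its inequality entries are strictly positive. Up to a rescaling of the step size, the step analyzed in [1] is
$$\phi(s)=\tfrac12\|[r(s)]\|^2,\qquad s_0=y,\qquad s_{k+1}=T(s_k):=s_k-\eta\nabla\phi(s_k).$$
We write $\mathsf{FS}(y)=\lim_k s_k$ when the limit exists. All norms are Euclidean or spectral.

### 3.2 Reachable and hidden points

Let $y^\star$ be feasible, with active set $I$, which includes all equalities. Let $\Sigma$ be the set of feasible points with the same active set. For a polyhedron, $\Sigma$ is the relative interior of a face.

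We call $y^\star$ **reachable** if $\mathsf{FS}^{-1}(\Sigma\cap U)$ has nonempty interior for every neighborhood $U$ of $y^\star$. We call it **hidden** if this set is Lebesgue-null for some $U$. A face is reachable, or hidden, if all its relative interior points are.

For example, take two half-planes whose unit outer normals have inner product $a\in(0,1)$, so that the corner is obtuse. While both constraints are violated, each step multiplies $r_1+r_2$ by $1-\eta(1+a)$ and $r_1-r_2$ by $1-\eta(1-a)$. The difference decays more slowly. Unless $r_1=r_2$, one residual therefore becomes negative and stays negative. The corner is reached from a single ray.

## 4 Reachability Analysis

We first give the general criterion (Section 4.1), then apply it to random LPs (Section 4.2), and finally give a version at finite accuracy (Section 4.3). Appendix A contains the proofs.

### 4.1 Reachability of a face

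Points with $I=\emptyset$ are clearly reachable. Otherwise, let $A$ be the Jacobian of $r_I$ at $y^\star$ and let $M=AA^\top$.

**Assumption 1 (Smoothness).** The Jacobians of $g$ and $h$ are locally Lipschitz, $\nabla\phi$ is $L$-Lipschitz, and $0<\eta<1/L$.

This assumption is in force throughout.

**Assumption 2 (Regularity).** The rows of $A$ are independent, and the smallest eigenvalue $\lambda_1$ of $M$ is simple. No solution of $M[z]=\lambda z$ with $\lambda>0$ and $z\ne0$ has a zero inequality entry.

Assumption 2 holds for almost every $A$ with at most $n$ rows. Indeed, suppose a solution has $z_i=0$, and let $J$ consist of the equalities and the inequalities with $z_j>0$. Then $z_J$ is an eigenvector of $A_JA_J^\top$, and row $i\notin J$ is orthogonal to $A_J^\top z_J$. For almost every $A_J$, this confines row $i$ to finitely many hyperplanes.

**Theorem 1.** *Under Assumptions 1 and 2, let $v$ be an eigenvector of $M$ for $\lambda_1$. If $v$ or $-v$ is positive, then $y^\star$ is reachable. Otherwise, $y^\star$ is hidden.*

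The criterion does not depend on the step size, and it is restrictive. Suppose $A$ has a density that is invariant under sign changes of its $k\ge1$ inequality rows. Then all sign patterns of $\pm v$ are equally likely, so the probability of reachability is exactly $2^{1-k}$.

**Corollary 1.** *Let $P\subset\mathbb R^n$ be a full-dimensional polytope described by one inequality per facet, with arbitrary positive scalings. Every face is reachable if and only if $P$ is an orthogonal product of simplices without obtuse dihedral angles. Otherwise, some face of codimension two is hidden. In particular, this happens whenever $P$ has more than $2n$ facets.*

### 4.2 Reachability of the optimal vertex

An objective favors vertices with large normal cones, so the value $2^{1-k}$ does not apply to the optimum. We consider the **Gaussian LP**
$$\max_y\ p^\top y\quad\text{s.t.}\quad Gy\le b .$$
Here $G\in\mathbb R^{m\times n}$ with $m\ge n$, the entries of $(G,b,p)$ are independent standard Gaussians, and we condition on the existence of an optimum. Almost surely the optimum $y^\star$ is a vertex with exactly $n$ active rows, which form $A$. All estimates below are uniform in $m$.

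**Theorem 2.** *In the Gaussian LP, $y^\star$ is reachable with probability $(4+o(1))/n$. Otherwise it is almost surely hidden.*

To measure how far the vertex is from being reachable, we use
$$\sigma_+=\min\{\|A^\top w\|:\ w\ge0,\ \|w\|=1\},$$
the reciprocal of the Hoffman constant of the active system. The smallest singular value $\sigma_1$ of $A$ has order $n^{-1/2}$. The sign restriction changes the exponent.

**Lemma 1.** *For every $\varepsilon>0$ there are $c,C>0$ such that, for large $n$, the following hold in the Gaussian LP with probability at least $1-\varepsilon$. First, $cn^{-1/6}\le\sigma_+\le Cn^{-1/6}$. Second, every minimizer $w$ has at most $Cn^{2/3}$ zero entries.*

**Theorem 3.** *Let $d^\star$ be the smallest dimension of a reachable face containing the optimum of the Gaussian LP. For every $\varepsilon>0$ there are $c,C>0$ such that, for large $n$,*
$$\mathbb P\big(cn^{2/3}\le d^\star\le Cn^{2/3}\big)\ge1-\varepsilon .$$

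Thus, apart from a null set of predictions, every output near $y^\star$ leaves at least $cn^{2/3}$ of the optimal constraints slack. This holds whatever network produced the prediction.

### 4.3 Tolerance to prediction error

The slacks in Theorem 3 could conceivably be too small to matter. We next bound the accuracy of the output directly.

Let $y^\star$ be a vertex of a polyhedron $\{Gy\le b\}$ with exactly $n$ active rows. Let $\mathcal B$ be a ball of radius $R$ about $y^\star$ on which the other constraints hold. For a map $\Phi$, let $\operatorname{tol}(\Phi,\Delta)$ be the largest radius of a ball in $\mathcal B$ that $\Phi$ maps to within distance $\Delta$ of $y^\star$. The center of that ball is free, so the NN may learn any offset. The identity map has tolerance $\Delta$ for $\Delta\le R$.

**Theorem 4.** *Let $z$ be a unit vector with $\|Az\|=\sigma_1$, and let*
$$\omega=\frac{4R\|A\|}{\sigma_+}\exp\Big(-\frac{\sigma_+^2}{8\sigma_1^2}\Big).$$
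*Whenever $y,\,y+tz\in\mathcal B$,*
$$\|\mathsf{FS}(y+tz)-\mathsf{FS}(y)\|\ge |t|/2-2\omega. \tag{1}$$
*In the Gaussian LP, for every $\varepsilon>0$ there is $c>0$ such that, for large $n$ and with probability at least $1-\varepsilon$,*
$$\operatorname{tol}(\mathsf{FS},\Delta)\le2\Delta+Re^{-cn^{2/3}}\ \text{ for all }\Delta\ge0,\qquad \operatorname{tol}(\mathrm{Proj},0)\ge cRn^{-3/2}.$$

The violation decays on the time scale $\sigma_+^{-2}$, whereas removing an error along $z$ takes time at least of order $\sigma_1^{-2}$. The second scale is longer by a factor of order $n^{2/3}$. The iteration has essentially stopped before it corrects that error.

## 5 Practical Implications

**Tuning the step.** By Theorem 1, a smaller step size does not reveal a hidden face. By Corollary 1, no choice of constraint weights reveals all faces of a general polytope. Early stopping does not improve the tolerance in Theorem 4, because $\|s_k-y^\star\|$ is nonincreasing.

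**Optimality gaps.** For a convex problem with KKT multipliers $u$, every feasible $\hat y$ satisfies $f(\hat y)-f(y^\star)\ge\sum_iu_i|g_i(\hat y)|$. Slack on a constraint with $u_i>0$ therefore has a first-order cost. This is consistent with [1, Theorem 3], since an exact prediction of $y^\star$ is left unchanged.

**Choice of solver.** One undamped Gauss–Newton step on the violated constraints sends every point of $\mathcal B$ that violates all $n$ active constraints to $y^\star$. Two solvers for the same violation function can thus have different reachable faces.

## 6 Conclusion

We characterized the faces that gradient-based feasibility seeking reaches, and showed that the optimum of a random LP is rarely one of them. The results concern fixed-step gradient descent, the method analyzed in [1]. They do not cover the L-BFGS and Levenberg–Marquardt solvers used in its experiments. Extending the criterion to those solvers, and finding the face selected by a typical trained network, remain open.

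## A Analysis and Proofs

The positive constants $c,C$ may change from line to line.

### A.1 Proof of Theorem 1

Let $A(s)$ be the Jacobian of $r_I$, let $r_k=r_I(s_k)$, and let $B_\delta$ be the closed ball of radius $\delta$ about $y^\star$. Constants do not depend on $\delta$.

**Local estimates.** Near $y^\star$ we have $\nabla\phi(s)=A(s)^\top[r_I(s)]$. The map $z\mapsto A^\top[Az]=\lim_{t\downarrow0}\nabla\phi(y^\star+tz)/t$ is $L$-Lipschitz, and it equals $A^\top Az$ on a nonempty open set. Hence $\eta\|M\|<1$.

Independence of the rows gives $c\phi\le\|\nabla\phi\|^2\le C\phi$ near $y^\star$. By the descent lemma, $\phi$ shrinks by a fixed factor at each step there, and each step has length at most $C\sqrt\phi$. So for small $\delta$, an orbit starting in $B_\delta$ stays in $B_{C\delta}$ and converges to a feasible point $s_\infty$, with
$$\|s_k-s_\infty\|\le C\|[r_k]\|\le C\delta\varrho^k\qquad\text{for a fixed }\varrho<1. \tag{A.1}$$
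Integrating along a step gives
$$r_{k+1}=r_k-\eta N(s_k)[r_k],\qquad N(s)=\int_0^1A\big(s-t\eta\nabla\phi(s)\big)A(s)^\top dt. \tag{A.2}$$
The matrix $N$ is Lipschitz near $y^\star$, and equals $A(s)A(s)^\top$ at feasible points.

**The reachable case.** Let $v$ be a positive unit eigenvector for $\lambda_1$. Choose $a>0$ so small that every vector in the open cone
$$\mathcal C=\{z:\ \|z-(v^\top z)v\|<a\,v^\top z\}$$
is positive. The matrix $\mathrm{Id}-\eta M$ is positive definite, and $v$ spans its top eigenspace. It therefore maps $\overline{\mathcal C}\setminus\{0\}$ into $\mathcal C$. By compactness, so does every nearby matrix.

The set $\{s\in\operatorname{int}B_\delta:r_I(s)\in\mathcal C\}$ is open, and it is nonempty because $A$ is onto. For small $\delta$, (A.2) shows that its orbits satisfy $r_k\in\mathcal C$ for all $k$. Thus $r_k=[r_k]\to0$ and $s_\infty\in\Sigma\cap B_{C\delta}$.

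**The hidden case.** Suppose neither $v$ nor $-v$ is positive. By Assumption 2, $v$ has both a strictly positive and a strictly negative inequality entry. Consider an orbit converging to $s_\infty\in\Sigma\cap U$, where $U$ is small. Assume that it never enters $\Sigma\cap B_\delta$. After discarding initial terms, (A.1) applies and $r_k\ne0$ for all $k$.

*Step 1: The signs stabilize.* Put $M'=N(s_\infty)$, $x_k=M'^{-1/2}r_k$, and
$$\psi(x)=\tfrac12\|x\|^2-\tfrac\eta2\|[M'^{1/2}x]\|^2 .$$
Since $\eta\|M'\|<1$, the function $\psi$ is convex, and $\|\nabla\psi(z)\|\ge2\psi(z)\ge c$ for unit $z$. By (A.1) and (A.2),
$$x_{k+1}=\nabla\psi(x_k)+O(\varrho^k\|x_k\|).$$
Let $z_k=x_k/\|x_k\|$ and $\tilde z_k=\nabla\psi(z_k)/\|\nabla\psi(z_k)\|$. Homogeneity gives $z_{k+1}=\tilde z_k+O(\varrho^k)$, and convexity gives
$$\psi(\tilde z_k)-\psi(z_k)\ge\|\nabla\psi(z_k)\|(1-z_k^\top\tilde z_k)\ge c\|\tilde z_k-z_k\|^2 .$$
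The function $\psi$ is bounded and Lipschitz on the sphere, so summation yields $\tilde z_k-z_k\to0$. Hence $z_{k+1}-z_k\to0$ as well.

Every limit point $z$ of $(z_k)$ therefore satisfies $\nabla\psi(z)=(1-\eta\lambda)z$ for some $\lambda$. With $\bar r=M'^{1/2}z$, this reads
$$M'[\bar r]=\lambda\bar r,\qquad\lambda=\|[\bar r]\|^2 .$$
Since $r_I(s_\infty)=0$, (A.1) gives $\|r_k\|\le C\|[r_k]\|$. Thus $\lambda\ge\lambda_0$ for a constant $\lambda_0>0$ independent of the orbit. By compactness and Assumption 2, the inequality entries of all such $\bar r$ are bounded away from zero when $U$ is small. Because $z_{k+1}-z_k\to0$, the signs of the inequality entries of $r_k$ are eventually constant. So $[r_k]=Dr_k$ for large $k$, where $D$ is a diagonal $0/1$ matrix.

*Step 2: The residual decays faster than the slowest mode.* The matrix $B=\mathrm{Id}-\eta MD$ is similar to $\mathrm{Id}-\eta M^{1/2}DM^{1/2}$. It is thus diagonalizable with eigenvalues in $(0,1]$. Let $\beta$ be the largest.

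By Step 1, every limit point of $\|r_{k+1}\|/\|r_k\|$ equals $1-\eta\lambda$ for some $\lambda$ as above. There are two cases.

- If $D\ne\mathrm{Id}$, then $\beta=1$ and $\lambda\ge\lambda_0$.
- If $D=\mathrm{Id}$, then $\beta=1-\eta\lambda_1$ and $\bar r$ is a positive eigenvector of $M'$. For small $U$, the lowest eigenvector of $M'$ still has mixed signs. Hence $\lambda\ge(\lambda_1+\lambda_2)/2$, where $\lambda_2$ is the second smallest eigenvalue of $M$.

In both cases there is $q_1<\beta$, depending on $D$ but not on the orbit, such that $\|r_{k+1}\|\le q_1\|r_k\|$ eventually. If $U\subset\operatorname{int}B_\delta$, the orbit therefore enters the closed set
$$W_D=\{s_0:\ s_k\in B_\delta,\ [r_k]=Dr_k,\ \|r_k\|\le\delta q_1^k\ \text{ for all }k\ge0\}.$$

*Step 3: The set $W_D$ is null for small $\delta$.* Fix $q\in(q_1,\beta)$ larger than every eigenvalue of $B$ other than $\beta$. Take two orbits $(s_k)$ and $(s'_k)$ starting in $W_D$. Put $\ell=\|s_0-s_0'\|$ and $e_k=r_k-r_k'$. We have
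$$s_{k+1}-s'_{k+1}=(\mathrm{Id}-\eta A^\top DA)(s_k-s'_k)+O(\delta\|s_k-s_k'\|),$$
so $\|s_k-s_k'\|\le(1+C\delta)^k\ell$. Take $\delta$ so small that $(1+C\delta)q_1\le q$. Then (A.2) gives $e_{k+1}=Be_k+f_k$, where
$$f_k=\eta\big(M-N(s_k)\big)De_k-\eta\big(N(s_k)-N(s'_k)\big)Dr_k',\qquad\|f_k\|\le C\delta(\|e_k\|+q^k\ell).$$
Let $\Pi$ be the spectral projector of $B$ for $\beta$, and let $E=\sup_kq^{-k}\|e_k\|<\infty$. Since $\beta^{-k}e_k\to0$,
$$\Pi e_k=-\sum_{j\ge k}\beta^{k-1-j}\Pi f_j,\qquad(\mathrm{Id}-\Pi)e_k=B^k(\mathrm{Id}-\Pi)e_0+\sum_{j<k}B^{k-1-j}(\mathrm{Id}-\Pi)f_j .$$
Summing the geometric series gives $E\le C\ell+C\delta(E+\ell)$ and $\|\Pi e_0\|\le C\delta(E+\ell)$. For small $\delta$, it follows that $\|\Pi e_0\|\le C\delta\ell$. As $e_0=A(s_0-s_0')+O(\delta\ell)$, we obtain
$$\|\Pi A(s_0-s_0')\|\le C\delta\|s_0-s_0'\|.$$
Since $A$ is onto, we can fix a unit vector $z$ with $\Pi Az\ne0$. For small $\delta$, each line parallel to $z$ then meets $W_D$ at most once. By Fubini's theorem, $W_D$ is null.

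Finally, $\|T(s)-T(s')\|\ge(1-\eta L)\|s-s'\|$, so preimages of null sets under $T$ are null. Every orbit with limit in $\Sigma\cap U$ enters the null set $(\Sigma\cap B_\delta)\cup\bigcup_DW_D$. Hence $y^\star$ is hidden. ∎

### A.2 Proof of Corollary 1

A face of codimension two has exactly two active constraints. If its dihedral angle is obtuse, all entries of $M$ are positive. Every nonzero solution of $M[z]=\lambda z$ with $\lambda>0$ is then positive. The lowest eigenvalue is simple, and its eigenvector has mixed signs. By Theorem 1, the face is hidden.

Coxeter [14] proved that a Euclidean polytope without obtuse dihedral angles is an orthogonal product of simplices. Such a polytope is simple and has at most $2n$ facets, and any two of its outer normals have nonpositive inner product. At each boundary point, $\mathrm{Id}-\eta M$ thus has nonnegative entries and a positive diagonal. Nearby points that violate all active constraints keep violating them. Estimate (A.1), which uses only independence of the rows, now gives reachability. ∎

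### A.3 Gaussian preliminaries

We list singular values in increasing order. We use the following facts about a $k\times N$ standard Gaussian matrix $X$, with $2\le k\le N$.

**(F1)** [15] The singular values have density $Z_{k,N}^{-1}\prod_j\sigma_j^{N-k}e^{-\sigma_j^2/2}\prod_{i<j}(\sigma_j^2-\sigma_i^2)$, where
$$Z_{k,N}=2^{kN/2-k}\pi^{-k/2}\prod_{i=1}^k\Gamma\big(\tfrac i2\big)\Gamma\big(\tfrac{N-k+i}2\big).$$
The matrix $W=XX^\top$ has density proportional to $(\det W)^{(N-k-1)/2}e^{-\operatorname{tr}W/2}$. For fixed $x\ne0$, the ratio $\|x\|^2/x^\top W^{-1}x$ has law $\chi^2_{N-k+1}$.

**(F2)** [16] If $k=N=n$ and $j\le n/2$, then $\mathbb P(\sigma_j>C_0j/\sqrt n)\le Ce^{-cj^2}$, with absolute constants.

**(F3)** [17] With $d=N-k$, we have $\mathbb P(\sigma_1\le s)\le\big(es\sqrt N/(d+1)\big)^{d+1}$.

**(F4)** [18] If $k=N=n$, then $\sqrt n\,\sigma_1$ converges in law to a distribution on $(0,\infty)$, and $\mathbb P(\|X\|\le3\sqrt n)\to1$.

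**The law of the optimal basis.** Fix $n$ of the $m$ constraints. Among the $2^m$ sign changes of the rows of $(G,b)$, almost surely exactly one makes them the optimal basis. Positivity of the multipliers determines their signs, and feasibility determines the other signs. Consequently we may write
$$A=\operatorname{diag}(\operatorname{sign}u^\circ)A^\circ,\qquad u^\circ=(A^\circ)^{-\top}p, \tag{A.3}$$
where $A^\circ\in\mathbb R^{n\times n}$ and $p$ are independent standard Gaussians.

The faces containing $y^\star$ correspond to sets $J\subset\{1,\dots,n\}$ of active rows, and have dimension $n-|J|$. Almost surely, Assumption 2 holds for all nonempty $J$. By Theorem 1, face $J$ is reachable exactly when the lowest eigenvector of $A_J^\circ A_J^{\circ\top}$ has sign pattern $\pm\operatorname{sign}u_J^\circ$.

Let $Q_k(\theta)$ be the probability that a uniformly rotated pair of vectors in $\mathbb R^k$ at angle $\theta$ lies in a common orthant.

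**Lemma 2.** *The function $Q_k$ is nonincreasing on $[0,\pi]$ and satisfies $Q_k(\theta)\le2e^{-ck\theta}$. If $k\theta_k\to x>0$, then $Q_k(\theta_k)\to e^{-x/\pi}$.*

*Proof.* Monotonicity follows from the convexity of orthants. Let $X,Y$ be independent standard Gaussian vectors, and let $\alpha_t$ be the angle between $X$ and $X+tY$. This pair is rotation invariant and its coordinates are independent, so
$$\mathbb E\,Q_k(\alpha_t)=\big(1-\tfrac1\pi\arctan t\big)^k .$$
For $t=\theta/4$, we have $\alpha_t\le\theta$ whenever $\|Y\|\le\|X\|$. This event has probability $1/2$, which gives the bound. For $t=x'/k$, we have $k\alpha_t\to x'$ in probability. Taking $x'$ on either side of $x$ and using monotonicity gives the limit. ∎

**Lemma 3.** *Fix $J$ with $|J|=k\ge2$, and let $\sigma=(\sigma_1,\dots,\sigma_k)$ be the singular values of $A_J$. For an independent standard Gaussian $\xi\in\mathbb R^k$, define $\Theta\in[0,\pi/2]$ by*
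$$\tan\Theta=\frac{\sigma_1S}{|\xi_1|},\qquad S^2=\sum_{j\ge2}\frac{\xi_j^2}{\sigma_j^2}.$$
*Then $\mathbb P(J\text{ is reachable}\mid\sigma)=\mathbb E[Q_k(\Theta)+Q_k(\pi-\Theta)\mid\sigma]$.*

*Proof.* Condition on $p$, on $A^\circ_{J^c}$, and on the row space $\mathcal R$ of $A_J^\circ$. Projecting $A^{\circ\top}u^\circ=p$ onto $\mathcal R^\perp$ determines $u^\circ_{J^c}$. Hence $p'=A_J^{\circ\top}u_J^\circ$ is a fixed, almost surely nonzero vector in $\mathcal R$.

Conditionally, $A_J^\circ=V\operatorname{diag}(\sigma)W^\top$ with independent factors, where $V$ is Haar orthogonal and $W$ is a uniform orthonormal basis of $\mathcal R$. Thus $u_J^\circ=V\operatorname{diag}(\sigma)^{-1}W^\top p'$, and $W^\top p'$ has a uniform direction, as $\xi$ does. The lowest eigenvector is the first column of $V$. Averaging over $V$ gives the formula. ∎

### A.4 Proof of Theorem 2

Apply Lemma 3 with $k=n$. By Lemma 2, the probability that $y^\star$ is reachable is
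$$P_n=\mathbb E[Q_n(\Theta);\,\Theta\le\pi/4]+O(e^{-cn}).$$
By (F1), the joint density of the singular values at $\sigma_1=s$ is the product of two factors. One is the density of $(\sigma_2,\dots,\sigma_n)$ as the singular values of an $(n-1)\times(n+1)$ Gaussian matrix. The other is $\kappa_nw(s)$, where
$$w(s)=e^{-s^2/2}\prod_{j\ge2}\Big(1-\frac{s^2}{\sigma_j^2}\Big)^+,\qquad\kappa_n=\frac{Z_{n-1,n+1}}{Z_{n,n}}=\frac{\sqrt2\,\Gamma(\frac{n+1}2)}{\Gamma(\frac n2)}\sim\sqrt n .$$
Write $\mathbb E'$ for expectation over $\xi$ and this rectangular law. The substitution $s=x|\xi_1|/(nS)$ gives
$$nP_n=\mathbb E'\Big[\frac{\kappa_n|\xi_1|}{S}\int_0^nw\Big(\frac{x|\xi_1|}{nS}\Big)\,Q_n\Big(\arctan\frac xn\Big)dx\Big]+o(1).$$

Under $\mathbb E'$, (F1) shows that $S^2$ is distributed as $\chi^2_{n-1}/\chi_3^2$, with independent numerator and denominator. So $\kappa_n|\xi_1|/S$ is bounded in $L^2$, and its mean tends to
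$$\mathbb E|\xi_1|\cdot\mathbb E\chi_3=\sqrt{2/\pi}\cdot2\sqrt{2/\pi}=4/\pi .$$

Next, $0\le1-w(s)\le s^2(\frac12+\sum_{j\ge2}\sigma_j^{-2})$ and $\mathbb E'\sum_{j\ge2}\sigma_j^{-2}=\mathbb E'S^2=n-1$. For fixed $x$, the argument of $w$ is of order $n^{-3/2}$ in probability, so $w\to1$ in probability. By Lemma 2, the integrand is at most $2e^{-cx}$. The integral is therefore bounded, and converges in probability to $\int_0^\infty e^{-x/\pi}dx=\pi$. Hence $nP_n\to4$. ∎

### A.5 Proof of Lemma 1

Constants here may depend on $\varepsilon$. We use a bounded number of exceptional events, each of probability $O(\varepsilon)$, which suffices.

**Step 1: An exact representation.** Let $u=A^{-\top}p>0$ and $\hat u=u/\|u\|$. By (A.3), the pair $(A,p)$ is Gaussian conditioned on $u>0$. Substitute $p=A^\top u$ and integrate out $\|u\|$. The joint density of $(A,\hat u)$ is then proportional to
$$e^{-\|A\|_F^2/2}\,|\det A|\,\|A^\top\hat u\|^{-n}\,\mathbf 1\{\hat u>0\}.$$
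By rotation invariance, $\hat u$ is uniform on the positive part of the sphere.

Given $\hat u$, rotate the target space of $A^\top$ so that $A^\top\hat u=\gamma e_1$ with $\gamma>0$. The restriction of $A^\top$ to $\hat u^\perp$ consists of a first row and a square block $H'$, and $|\det A|=\gamma|\det H'|$. The density factors into three independent parts:

- The variable $\gamma$ has density proportional to $\gamma^{n-1}\cdot\gamma\cdot\gamma^{-n}e^{-\gamma^2/2}=e^{-\gamma^2/2}$.
- The first row is standard Gaussian.
- The block $H'$ has Gaussian density weighted by $|\det H'|$. By (F1), $H'^\top H'$ has the law of the Gram matrix of an $n\times(n-1)$ Gaussian matrix.

Jointly in $\delta\perp\hat u$, we may therefore write
$$\|A^\top(\hat u+\delta)\|=F(\delta):=\|\gamma e_1+H\delta\|,$$
where $H:\hat u^\perp\to\mathbb R^{n+1}$ is standard Gaussian given $(\gamma,\hat u)$. Every nonzero $w\ge0$ is a positive multiple of some $\hat u+\delta$. Hence
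$$\sigma_+=\min_{\delta\perp\hat u,\ \hat u+\delta\ge0}\ \frac{F(\delta)}{\sqrt{1+\|\delta\|^2}}. \tag{A.4}$$

**Step 2: Gaussian comparison.** Let $\xi\in\mathbb R^{n+1}$ and $\zeta\in\hat u^\perp$ be independent standard Gaussians, and set
$$\Psi(\delta)=\big\|\gamma e_1+\|\delta\|\xi\big\|-\zeta^\top\delta .$$
Apply the convex Gaussian min–max theorem [12, 13], conditionally on $(\gamma,\hat u)$, to $F(\delta)=\max_{\|z\|\le1}z^\top(\gamma e_1+H\delta)$. For compact $\mathcal K\subset\hat u^\perp$ and $a>0$, it states that
$$\mathbb P\big(\min_{\mathcal K}F<a\big)\le2\,\mathbb P\big(\min_{\mathcal K}\Psi\le a\big). \tag{A.5}$$
If $\mathcal K$ is also convex, then
$$\mathbb P\big(\min_{\mathcal K}F>a\big)\le2\,\mathbb P\big(\min_{\mathcal K}\Psi\ge a\big). \tag{A.6}$$

Put $t=\|\delta\|$, $\hat\zeta=\zeta/\|\zeta\|$ and $\tau=n^{-1/3}$. With probability at least $1-\varepsilon$, we have $c\le\gamma\le C$ and $|\xi_1|\le C$, and both $\|\zeta\|$ and $\|(\xi_2,\dots,\xi_{n+1})\|$ lie within $C$ of $\sqrt n$. On this event,
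$$\Psi(\delta)=\Big(\sqrt{\gamma^2+nt^2}-t\sqrt n\Big)+\frac{\|\zeta\|}{2t}\|\delta-t\hat\zeta\|^2+O(t). \tag{A.7}$$
The first term has order $1/(1+t\sqrt n)$. The second is read as zero at $t=0$.

Write $x^-=\max(-x,0)$. Two further facts hold with probability $1-o(1)$.

**(a)** The vector $\nu=(\hat u+\tau\hat\zeta)^-$ satisfies $c/n\le\|\nu\|^2\le C/n$.

**(b)** For fixed $K\ge1$, at most $C_Kn^{2/3}$ indices satisfy $\hat u_i-K\tau|\hat\zeta_i|\le\tau/\sqrt n$.

To prove them, write $\hat u_i=|X_i|/\|X\|$ and $\zeta=Y-(Y^\top\hat u)\hat u$, with $X,Y$ independent standard Gaussians. Then $\sqrt n(\hat u+\tau\hat\zeta)_i=\alpha(|X_i|+\tau'Y_i)$, where $\alpha\to1$ and $\tau'/\tau\to1$ in probability. The sum $\sum_i((|X_i|+xY_i)^-)^2$ is nondecreasing in $x\ge0$. For $x\in\{\tau/2,2\tau\}$, its mean has order $n\tau^3=1$ and its variance is $O(n\tau^5)=o(1)$. This proves (a). With probability $1-o(1)$, every index in (b) satisfies $|X_i|\le2\tau(1+K|Y_i|)$. These independent events have probability $O_K(\tau)$, which proves (b).

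**Step 3: The lower bound.** Let $\mathcal S=\{\delta\perp\hat u:\hat u+\delta\ge0,\ \|\delta\|\le1\}$. The function $t\mapsto\|(\hat u+t\hat\zeta)^-\|$ is convex and vanishes at zero. So for $\delta\in\mathcal S$ with $t\ge\tau$,
$$\|\delta-t\hat\zeta\|\ge\|(\hat u+t\hat\zeta)^-\|\ge(t/\tau)\|\nu\|.$$
Use the first term of (A.7) for $t\le\tau$ and the second for $t\ge\tau$. This gives
$$\Psi(\delta)\ge cn^{-1/6}\max(1,t/\tau)\qquad\text{on }\mathcal S. \tag{A.8}$$
By (A.5), $F\ge cn^{-1/6}$ on $\mathcal S$, and $F\ge cn^{1/6}$ on $\mathcal S\cap\{t=1\}$. If $\hat u+\delta\ge0$ and $t>1$, then $\delta/t\in\mathcal S$ and $F(\delta)\ge t(F(\delta/t)-\gamma)$. The ratio in (A.4) is then at least $cn^{1/6}$. Hence $\sigma_+\ge cn^{-1/6}$.

**Step 4: The upper bound.** Take
$$\delta=\frac{\hat u+\tau\hat\zeta+\nu}{1+\nu^\top\hat u}-\hat u .$$
Then $\delta\perp\hat u$, $\hat u+\delta\ge0$, and $\|\delta-\tau\hat\zeta\|\le2\|\nu\|=o(\tau)$. It follows that $\delta\in\mathcal S$, $t\sim\tau$, and $\|\delta-t\hat\zeta\|\le4\|\nu\|$. By (A.7), $\Psi(\delta)\le Cn^{-1/6}$. As $\mathcal S$ is convex, (A.6) gives $\sigma_+\le C_1n^{-1/6}$. Together with Step 3, this shows that every minimizer of (A.4) lies in $\mathcal S$ and has $F\le\sqrt2C_1n^{-1/6}$.

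**Step 5: The number of zeros.** Apply (A.5) and (A.8) on $\mathcal S\cap\{t\ge K\tau\}$. For a large constant $K$, this set contains no minimizer.

Now let $\mathcal K$ be the compact set of $\delta\in\mathcal S$ such that $t\le K\tau$ and $\hat u+\delta$ has at least $K'n^{2/3}$ zeros, where $K'\ge2C_K$. By (b), at least half of these zero coordinates satisfy $|\delta_i-t\hat\zeta_i|=\hat u_i+t\hat\zeta_i\ge\tau/\sqrt n$. So on $\mathcal K$, (A.7) gives
$$\Psi(\delta)\ge\frac{c\sqrt n}{K\tau}\cdot\frac{K'n^{2/3}\tau^2}{n}-CK\tau=\Big(\frac{cK'}K-o(1)\Big)n^{-1/6}.$$
For large $K'$, (A.5) shows that $\mathcal K$ contains no minimizer either. ∎

### A.6 Proof of Theorem 3

**Upper bound.** Let $w$ attain $\sigma_+$, and let $J$ be its support. Then $w_J$ is a local minimizer of the Rayleigh quotient of $A_JA_J^\top$, and hence a lowest eigenvector. It is positive, so face $J$ is reachable. By Lemma 1, its dimension is at most $Cn^{2/3}$.

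**Lower bound.** By Lemma 1 and (F2), with probability at least $1-\varepsilon/4$,
$$\sigma_+\ge s_0:=c_0n^{-1/6},\qquad\sigma_j(A)\le C_0j/\sqrt n\quad\text{for }\sqrt n\le j\le n/2. \tag{A.9}$$
Fix a small constant $a\le\min(1,\sqrt{c_0})$. Suppose that (A.9) holds and that a face $J$ of dimension $d$ is reachable, where $d+1\le an^{2/3}$.

Its lowest eigenvector is positive, so $\sigma_1(A_J)\ge\sigma_+$. Interlacing gives $\sigma_j(A_J)\le\sigma_{j+d}(A)$, and in particular $\sigma_1(A_J)\le2C_0n^{1/6}$. Thus $s\le\sigma_1(A_J)\le2s$ for one of the $O(\log n)$ values $s=2^is_0\le2C_0n^{1/6}$. For each such value, put
$$\ell=\big\lceil(n^{3/2}s)^{1/2}\big\rceil,\qquad\text{so that}\qquad d+1\le\sqrt{c_0}\,n^{2/3}\le\ell\le Cn^{5/6}.$$
By interlacing again, the following event occurs for some $s$:
$$\mathcal E_{J,s}=\big\{s\le\sigma_1(A_J)\le2s,\quad\sigma_{\ell+1}(A_J)\le2C_0\ell/\sqrt n\big\}.$$

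We now bound the probability that $\mathcal E_{J,s}$ occurs and $J$ is reachable, without conditioning on (A.9). In Lemma 3, we have $\xi_1^2\le\ell$ and $\sum_{j=2}^{\ell+1}\xi_j^2\ge\ell/2$, except with probability $Ce^{-c\ell}$. On $\mathcal E_{J,s}$, these inequalities give
$$\tan\Theta\ge cs\sqrt n/\ell\ge c\ell/n .$$
Lemmas 2 and 3 then yield $\mathbb P(J\text{ is reachable}\mid\mathcal E_{J,s})\le Ce^{-c_2\ell}$, where $c_2$ does not depend on $a$.

By (F3), the sum over all $J$ of dimension $d$ is at most
$$\Big(\frac{en}{d+1}\Big)^{d+1}\Big(\frac{2es\sqrt n}{d+1}\Big)^{d+1}Ce^{-c_2\ell}\le C\exp\Big(\ell\Big(2x\log\frac4x-c_2\Big)\Big),\qquad x=\frac{d+1}\ell\le\frac a{\sqrt{c_0}} .$$
For small $a$, this is at most $Ce^{-c_2\ell/2}\le Ce^{-cn^{2/3}}$. The sum over $d$ and $s$ tends to zero. Hence $d^\star+1>an^{2/3}$ with probability at least $1-\varepsilon/2$ for large $n$. ∎

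### A.7 Proof of Theorem 4

For $s,s'\in\mathcal B$, there is a diagonal matrix $D$ with entries in $[0,1]$ such that
$$T(s)-T(s')=(\mathrm{Id}-\eta A^\top DA)(s-s').$$
Since $\eta\|A\|^2<1$, the map $T$ is nonexpansive on $\mathcal B$. It fixes $y^\star$, so $\mathcal B$ is invariant.

**The error along $z$ changes slowly.** Let $\delta_k=T^k(y+tz)-T^k(y)$, with corresponding matrices $D_k$. Then
$$\|\delta_k\|^2-\|\delta_{k+1}\|^2\ge\eta\|D_k^{1/2}A\delta_k\|^2,\qquad|z^\top(\delta_{k+1}-\delta_k)|\le\eta\sigma_1\|D_k^{1/2}A\delta_k\| .$$
Summing and applying the Cauchy–Schwarz inequality gives $|z^\top\delta_k-t|\le\sigma_1\sqrt{\eta k}\,|t|$. At $k_\star=\lfloor1/(4\eta\sigma_1^2)\rfloor$, we therefore have $\|\delta_{k_\star}\|\ge|t|/2$.

**The remaining motion is small.** On $\mathcal B$ we have $\|\nabla\phi\|\ge\sigma_+\sqrt{2\phi}$. With $\phi_k=\phi(s_k)$, the descent lemma gives $\phi_k-\phi_{k+1}\ge\frac\eta2\|\nabla\phi(s_k)\|^2$. Hence
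$$\phi_k\le e^{-\eta\sigma_+^2k}\phi_0,\qquad\|s_{k+1}-s_k\|\le\frac{2\sqrt2}{\sigma_+}\big(\sqrt{\phi_k}-\sqrt{\phi_{k+1}}\big).$$
Since $\sqrt{2\phi_0}\le R\|A\|$ and $\eta\sigma_+^2\le1$, each orbit moves by at most
$$\frac{2R\|A\|}{\sigma_+}e^{-\eta\sigma_+^2k_\star/2}\le\omega$$
after time $k_\star$. This proves (1).

**The tolerance bounds.** Applying (1) to the endpoints of a diameter parallel to $z$ gives $\operatorname{tol}(\mathsf{FS},\Delta)\le2\Delta+2\omega$. In the Gaussian LP, Lemma 1 and (F4) give $\sigma_+^2/\sigma_1^2\ge cn^{2/3}$ and $\|A\|/\sigma_+\le Cn^{2/3}$. Thus $2\omega\le Re^{-cn^{2/3}}$ for large $n$.

Projection maps the cone $y^\star+\{A^\top w:w\ge0\}$ to $y^\star$. This cone contains the ball of radius $\sigma_1$ about $y^\star+A^\top\mathbf 1$. Scaling about $y^\star$ by $R/(2\sqrt n\|A\|)$ places that ball inside $\mathcal B$. By (F4), its radius is then at least $cRn^{-3/2}$. ∎
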